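# On the Exact Recovery of Multiple Simultaneous Change-points in High Dimensional Gaussian Time Series with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $p$ series of length $n$ whose means are piecewise linear combinations of fixed, regular basis functions, such as polynomial trends and seasonal harmonics. The series share at most $S$ change points, and every regime lasts at least $\Delta$ periods. The noise is Gaussian, with an unknown and unrestricted positive definite cross-sectional covariance. We assume that $p/n$ stays below a constant smaller than one, that $S,\Delta\to\infty$ with $S\Delta\le n$, and that $\log(n/\Delta)=o(\Delta\log S)$. For serially independent noise, exact recovery of all change points has a sharp minimax threshold in the squared Mahalanobis jump size $\rho$, given by

$$\Big(1-\frac pn\Big)\frac{\rho^2}{\rho+2\lambda p/\Delta}=8\log S,$$

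where $\lambda$ is an explicit constant of the basis. Above the threshold, a polynomial-time procedure that is given $S$ and $\Delta$ succeeds. Below it, every procedure fails in the worst case. The same procedure attains the optimal order for non-stationary Gaussian noise that is well conditioned in time and $\beta$-mixing at a sufficient rate.

## 1 Introduction

Large economic and financial panels change their behavior at dates shared by many series. Pooling the series should allow these dates to be found more precisely than any one series permits. The difficulty is that the series are also strongly correlated with one another. A large movement along a volatile common factor may carry little information, while a small movement in a stable spread may be decisive. The natural size of a jump $\delta$ is therefore $\delta^\top\Sigma^{-1}\delta$, where $\Sigma$ is the noise covariance. This is the quantity that governs the precision of break dates in fixed dimension [2], [19].

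Song [21] studies shared change points in a model with basis functions and mixing noise, using the group fused Lasso of [3]. That paper asks how the size of the changes, their number and the sample size must be related for the change points to be recovered exactly. It gives sufficient conditions that include an irrepresentability assumption. It places no structure on the dependence across series, and its application has $p=131$ series and $n=528$ months. At such proportions the sample covariance is not consistent, even when there are no changes.

The changes cause a second difficulty. Suppose that the noise is serially independent and there are $S$ level shifts equal to $\pm\delta$. The usual covariance estimator based on first differences then has mean $\Sigma+\frac{S}{2(n-1)}\delta\delta^\top$. In that metric the squared size of $\delta$ is less than $2n/S$, however large $\delta$ is. Thus the changes mask one another.

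Earlier high dimensional results avoid these difficulties by restricting $\Sigma$ or by using another norm. Bai [1] shows that a common break can be dated exactly in a panel of independent series. Pilliat, Carpentier and Verzelen [18] find the optimal order for detecting multiple changes in isotropic noise. Sharp constants for dating a sparse break in independent noise appear in [24]. Cross-sectional dependence is allowed in [13], [22] and [23], through Euclidean statistics or structured covariance estimates.

For the related problem of clustering isotropic Gaussian mixtures, sharp exact recovery thresholds are due to Ndaoud [17] and Chen and Yang [5]. With unknown covariance, Davis, Díaz and Wang [6] attain the clustering threshold by an integer program when $n\gg p\log n$. They conjecture that efficient algorithms need $n$ of order $p^2$; see also [14]. We know of no earlier determination of the exact recovery threshold for many change points with unrestricted $\Sigma$ and $p$ proportional to $n$.

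This paper makes three contributions. The last two require Gaussian noise and the growth and basis conditions A1–A2 below. *First*, we remove masking with a polynomial-time filter. It uses the fact that a change persists over a regime, which has no counterpart in clustering. *Second*, we build an estimator on this filter. It recovers all change points above an explicit threshold for serially independent noise, and above a constant multiple of that threshold under the dependence conditions A3–A4. *Third*, we prove that for serially independent noise no estimator improves on the threshold, including its factor $1-p/n$. Our assumptions and those of [21] are not nested, since [21] allows non-Gaussian noise and $p>n$.

Several ingredients are borrowed.

- The filter follows the down-weighting scheme of algorithmic robust statistics [7], [8], with a different stopping test.
- Comparing two time scales to separate jumps from noise was used for a scalar variance in [10].
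- Inner products of independent contrasts are in the spirit of [4].
- For a constant basis, the left side of our threshold equation is the classical effective separation of Fisher's discriminant in growing dimension [20].
- The lower bound uses the prior of Kiefer and Schwartz [12], with a growing rank that is tuned to the jump size.

Section 2 gives the model and assumptions. Section 3 states the procedure and the results, and Section 4 evaluates the threshold at the dimensions of a macroeconomic panel. Complete proofs are in the appendix.

## 2 Problem Setup

### 2.1 Problem Specification

Let $f=(f_1,\dots,f_m)^\top$ be known functions on the integers, with $m$ fixed and $f_1\equiv1$. We observe

$$Y_t=B_kf(t)+\varepsilon_t\in\mathbb R^p,\qquad \tau_k<t\le\tau_{k+1},\quad k=0,\dots,s, \tag{1}$$

where $0=\tau_0<\dots<\tau_{s+1}=n$. The matrices $B_k$, the number $s$ and the set $\mathcal M^*=\{\tau_1,\dots,\tau_s\}$ are unknown. Put $\delta_k(t)=(B_k-B_{k-1})f(t)$. The *size* of the $k$th change is

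$$\min_{t\in\{\tau_k,\tau_k+1\}}\delta_k(t)^\top\Sigma^{-1}\delta_k(t). \tag{2}$$

Both dates are needed in (2). If $\delta_k$ vanishes at either one, then $\tau_k$ can be moved without altering the mean.

Let $\Theta(\rho)$ contain all means and all $\Sigma\succ0$ for which $s\le S$, every regime has length at least $\Delta$, and every change has size at least $\rho$. There is no upper bound on the jumps or on the condition number of $\Sigma$. Write $\gamma=p/n$ and $L=\log S$. Limits are taken as $n\to\infty$.

**A1.** $\gamma\le\gamma_0$ for a constant $\gamma_0<1$. Also $S\to\infty$, $\Delta\to\infty$, $S\Delta\le n$ and $\log(n/\Delta)=o(\Delta L)$.

This allows $S=\lfloor n/\Delta\rfloor$ with $\Delta$ growing arbitrarily slowly. For an integer interval $I$, define the leverage

$$h_I(t)=f(t)^\top\Big(\sum_{u\in I}f(u)f(u)^\top\Big)^{-1}f(t).$$

**A2.** There are constants $C_0\ge1$ and $\lambda>0$ with the following properties. If $|I|\ge C_0$, the inverse exists, and $|I|h_I(t)\le C_0$ whenever $\operatorname{dist}(t,I)\le10|I|$. Moreover $|I|h_I(t)\to\lambda$ whenever $|I|\to\infty$ and $t$ is within $o(|I|)$ of an endpoint of $I$.

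**Remark I:** Suppose $f$ consists of $1,t,\dots,t^{d-1}$ and $q$ pairs $\cos\omega t,\sin\omega t$ with distinct frequencies in $(0,\pi)$. Then A2 holds with $\lambda=d^2+2q$. Indeed, the span is translation invariant, so we may take $I=\{1,\dots,N\}$. Use the Legendre polynomials $\sqrt{2j+1}\,P_j(2t/N-1)$ and the harmonics multiplied by $\sqrt2$. Their Gram matrix divided by $N$ tends to the identity, and hence

$$Nh_I(t)=(1+o(1))\Big\{\sum_{j<d}(2j+1)P_j(2t/N-1)^2+2q\Big\}.$$

The claim follows from $P_j(\pm1)^2=1$. In particular, piecewise constant means have $\lambda=1$.

#### 2.1.1 A Compact Representation

Write (1) as $Y=M+E$, with $p\times n$ matrices. Let $\hat Y_I(t)$ be the least squares fit of the data on $I$ to the basis $f$, evaluated at $t$. We use the same notation for the fit of any other sequence.

Put $\ell=\lfloor\Delta^{1/4}\rfloor$. Cut the time axis into consecutive *windows* $I_0,\dots,I_{J+1}$ of length $\ell^2$, ignoring a shorter remainder. Cut each window into $\ell$ *cells* of length $\ell$. For $1\le j\le J$, define two linear maps on $\mathbb R^n$.

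- $Q_j$ is the orthogonal projection onto the vectors that are supported on $I_j$ and orthogonal to $f_1,\dots,f_m$ on every cell.
- $G_j$ compares the two neighboring windows: $(G_jy)(t)=\mathbf 1\{t\in I_j\}\{\hat y_{I_{j+1}}(t)-\hat y_{I_{j-1}}(t)\}$.

For $\mathcal K\subset\{1,\dots,J\}$, the sum $Q_{\mathcal K}=\sum_{j\in\mathcal K}Q_j$ is again an orthogonal projection.

### 2.2 Distributional Assumptions on the Noise

Let $\beta(g)$ be the supremum over $t$ of the total variation distance between the joint law of $(\varepsilon_u)_{u\le t}$ and $(\varepsilon_u)_{u\ge t+g}$ and the product of their laws.

**A3.** $(\varepsilon_1,\dots,\varepsilon_n)$ is centered Gaussian. For a constant $\kappa\ge1$, its covariance lies between $\kappa^{-1}I_n\otimes\Sigma$ and $\kappa I_n\otimes\Sigma$.

**A4.** $n\beta(\lfloor\sqrt\Delta\rfloor)\to0$.

Stationarity is not assumed. The case $\kappa=1$ is exactly that of independent $N(0,\Sigma)$ errors, and then A4 holds automatically.

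## 3 Main Results and Their Implications

Define

$$\nu=\frac{2\lambda p}{\Delta},\qquad \psi(y)=\frac{(1-\gamma)y^2}{y+\nu},\qquad \rho_*=\frac{4L}{1-\gamma}\left(1+\sqrt{1+\frac{(1-\gamma)\lambda p}{\Delta L}}\right). \tag{3}$$

Then $\psi(\rho_*)=8L$ and $\rho_*\asymp L+\sqrt{\nu L}$. The function $\psi$ is increasing, and for $a>0$,

$$\min(a,a^2)\,\psi(y)\le\psi(ay)\le\max(a,a^2)\,\psi(y). \tag{4}$$

### 3.1 $L_2$-Consistency of the Filtered Residuals

A change inside a window contaminates the residuals of only one cell. By contrast, it separates the fits from the two neighboring windows over the whole window. The following filter exploits this imbalance.

**The filter.** Given $\mathcal J\subset\{1,\dots,J\}$, set $w_j=\mathbf 1\{j\in\mathcal J\}$. While some $v\in\mathbb R^p$ satisfies

$$\sum_jw_j\|G_jY^\top v\|^2>\sqrt\ell\,\sum_jw_j\|Q_jY^\top v\|^2, \tag{5}$$

put $g_j=\|G_jY^\top v\|^2$ and multiply each positive $w_j$ by $1-g_j/\max_{i:w_i>0}g_i$. On stopping, return $\mathcal K=\{j:w_j\ge1/2\}$.

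Inequality (5) compares two quadratic forms in $v$. Symmetric Gaussian elimination therefore finds such a $v$ or shows that there is none.

**Theorem 1** (Removal of masking)**.** *Assume A2. Let $M$ have at most $S$ change points and regimes of length at least $\Delta$. Let $E$ be any matrix such that, for some $c_0\in(0,1]$,*

$$EQ_{\mathcal K}E^\top\succeq c_0EE^\top\quad\text{for all }\mathcal K\subset\mathcal J\text{ with }|\mathcal J\setminus\mathcal K|\le9S. \tag{6}$$

*Suppose $\sqrt\ell\ge16C_0/c_0$. Then, however the vectors $v$ are chosen, the filter stops within $J$ rounds. Its output satisfies $|\mathcal J\setminus\mathcal K|\le9S$ and*

$$\|Q_{\mathcal K}Y^\top v-Q_{\mathcal K}E^\top v\|^2\le32C_0\,\ell^{-1/2}\|E^\top v\|^2\qquad\text{for all }v\in\mathbb R^p. \tag{7}$$

The bound is deterministic, holds in every direction at once, and does not depend on the sizes of the jumps.

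### 3.2 Consistent Recovery of Change Points

Set

$$\zeta=\frac{\log(n/\Delta)}{\Delta L},\qquad b=\lceil\zeta^{1/4}\Delta\rceil,\qquad T_0=\frac{0.9\,\rho_*}{1-\gamma}.$$

An interval $Z=(z_1,z_2]$ has three *flanks* on its right:

$$F_1^+=(z_2+b,\,z_2+2b],\quad F_2^+=(z_2+3b,\,z_2+4b],\quad F_3^+=(z_2+5b,\,z_2+\Delta-6b].$$

Their mirror images on the left of $Z$ are $F_1^-,F_2^-,F_3^-$. For $t\in Z$, put $d_a(t)=\hat Y_{F_a^+}(t)-\hat Y_{F_a^-}(t)$. The estimator has three steps.

1. **Metric.** For each integer $5\le i\le n/b-4$, run the filter on those $j$ for which $I_{j-1}\cup I_j\cup I_{j+1}$ avoids $H_i=[ib-2\Delta,ib+2\Delta]$. Put $W_i=n(YQ_{\mathcal K}Y^\top)^{-1}$, or $W_i=0$ if the inverse does not exist.

2. **Screening.** Take $Z=((i-1)b,ib]$ and $T(t)=d_1(t)^\top W_id_2(t)$. Flag $i$ if $\max_{t\in Z}T(t)\ge T_0$. Keep a flagged index if none of the eight preceding indices is flagged.

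3. **Dating.** For each kept $i$, take $Z=((i-1)b,(i+5)b]$, discarding $i$ if a flank leaves the sample. Recompute $d_a$ and $T$ for this $Z$, and put
$$\xi_t=\mathbf 1\{T(t)\ge T_0\}\Big(Y_t-\tfrac12\hat Y_{F_1^-}(t)-\tfrac12\hat Y_{F_1^+}(t)\Big)^\top W_i\,d_3(t).$$
Add to $\widehat{\mathcal M}$ a minimizer over $u\in Z$ of $\sum_{t\in Z,\,t\le u}\xi_t$.

The indicator in Step 3 discards dates at which the two regimes nearly agree, as can happen with trends or seasonal terms. The procedure takes $O(n^3p^2)$ arithmetic operations. It uses $S$, $\Delta$ and $f$, but not $s$, $\Sigma$, $\kappa$ or the mixing coefficients.

**Theorem 2** (Recovery)**.** *Assume A1–A4.*

*(a) There is a constant $C_*$, depending only on $\gamma_0$, $\kappa$ and $f$, such that*

$$\inf_{\Theta(C_*\rho_*)}\mathrm P(\widehat{\mathcal M}=\mathcal M^*)\to1.$$

*(b) If the errors are independent $N(0,\Sigma)$, then for every fixed $\alpha>0$,*

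$$\inf_{\Theta((1+\alpha)\rho_*)}\mathrm P(\widehat{\mathcal M}=\mathcal M^*)\to1.$$

**Theorem 3** (Sharpness)**.** *Assume A1–A2, and let the errors be independent $N(0,\Sigma)$. For every fixed $\alpha\in(0,1)$,*

$$\sup_{\widetilde{\mathcal M}}\ \inf_{\Theta((1-\alpha)\rho_*)}\mathrm P(\widetilde{\mathcal M}=\mathcal M^*)\to0,$$

*where the supremum is over all estimators, with no computational restriction.*

**Remark II:** Theorems 2(b) and 3 give the sharp threshold, and show that it is the same for efficient and unrestricted procedures. Independent errors satisfy A3–A4, so the order in Theorem 2(a) is also minimax optimal. The threshold is about $8L/(1-\gamma)$ when $p\ll\Delta L$. It is about $4\sqrt{\lambda pL/\{(1-\gamma)\Delta\}}$ when $p\gg\Delta L$.

**Remark III:** If $\Sigma$ is known, the proof of Theorem 2(b) applies with $W_i=\Sigma^{-1}$ and with $\gamma$ replaced by zero. By (4), $\rho_*$ exceeds the resulting value by a factor between $(1-\gamma)^{-1/2}$ and $(1-\gamma)^{-1}$. Theorem 3 shows that no shrinkage or regularization avoids this loss uniformly in $\Sigma$.

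**Remark IV:** If $p\ge n$, no finite jump size suffices. Let the first $p-1$ series form a standard Gaussian matrix $X$ with columns $X_t$. Let the last series be $\mu_t+a_0+a^\top X_t+e_t$, where the $e_t$ are independent standard normal. A jump of $\sqrt\rho$ in $\mu$ has size $\rho$ for every $(a_0,a)$. Now draw $(a_0,a)\sim N(0,\sigma^2I_p)$. Given $X$, the last series is normal with mean $\mu$ and covariance $I+\sigma^2(\mathbf 1\mathbf 1^\top+X^\top X)$. The matrix in parentheses is almost surely nonsingular. Hence the total variation distance between the laws for any two choices of $\mu$ tends to zero as $\sigma\to\infty$.

## 4 Numerical Illustration

Table 1 evaluates (3) at the dimensions of the panel in [21], with illustrative values $S=13$ and $\Delta=36$. The entries are values of an asymptotic formula and are not finite-sample guarantees.

| Basis | $\lambda$ | Formula with $\gamma=0$ | $\rho_*$ | $\sqrt{\rho_*/p}$ |
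|---|---|---|---|---|
| Level | 1 | 26 | 33 | 0.50 |
| Level and trend | 4 | 37 | 45 | 0.59 |
| Level, trend and one harmonic | 6 | 42 | 51 | 0.62 |

Table 1: The threshold at $p=131$ and $n=528$. The last column is the root mean square jump per whitened series.

## Appendix

Constants $c,C>0$ depend only on $\gamma_0$, $\kappa$ and $f$, and may change from line to line. All $o(1)$ terms are bounded by deterministic null sequences, uniformly over the parameters. We use two standard facts.

**(P1)** Let $g$ be centered Gaussian with covariance at most $\kappa I$. Then $|g^\top Ag-\mathsf E\,g^\top Ag|\le C(\|A\|_F\sqrt y+\|A\|y)$ with probability at least $1-2e^{-y}$ [9]. In particular this bounds the deviations of $\chi^2$ variables.

**(P2)** Let $A\sim\mathrm{Wishart}_p(d,I)$ with $d\ge p$, and let $u\ne0$ be independent of $A$. Then $\|u\|^2/u^\top A^{-1}u\sim\chi^2_{d-p+1}$, independently of $u$ [16, Section 3.2].

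### Proof of Theorem 1

For $y\in\mathbb R^n$, the Cauchy–Schwarz inequality gives $\hat y_I(t)^2\le h_I(t)\sum_{u\in I}y_u^2$. By A2,

$$\sum_j\|G_jy\|^2\le4C_0\|y\|^2. \tag{8}$$

Call $j$ *clean* if $I_{j-1}\cup I_j\cup I_{j+1}$ lies in one regime. For such $j$ we have $G_jM^\top=Q_jM^\top=0$. At most $3S$ indices are not clean. We claim that for all $j$ and $v$,

$$\|Q_jM^\top v\|^2\le(C_0/\ell)\,\|G_jM^\top v\|^2. \tag{9}$$

The left side vanishes unless $I_j$ contains both $\tau_k$ and $\tau_k+1$ for some $k$. In that case its neighbors lie in regimes $k-1$ and $k$, because $3\ell^2\le\Delta$. Thus $G_jM^\top v$ equals $v^\top\delta_k(\cdot)$ on $I_j$. At most one cell has a nonzero residual, and its squared norm is at most

$$\ell\max_{t\in I_j}(v^\top\delta_k(t))^2\le\ell\max_{t\in I_j}h_{I_j}(t)\sum_{u\in I_j}(v^\top\delta_k(u))^2.$$

By A2 this proves (9).

Every round sets a positive weight to zero, so there are at most $J$ rounds. We show by induction that the clean indices lose no more total weight than the other indices, and hence lose at most $3S$.

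Suppose this holds before a round. Then the set $\mathcal K'$ of clean indices with $w_j\ge1/2$ omits at most $3S+6S$ elements of $\mathcal J$. By (5), (6) and (8),

$$\sum_jw_jg_j>\frac{\sqrt\ell}2\|Q_{\mathcal K'}E^\top v\|^2\ge8C_0\|E^\top v\|^2\ge2\sum_{j\text{ clean}}w_jg_j.$$

The weight removed from $j$ is proportional to $w_jg_j$, which completes the induction. In particular $|\mathcal J\setminus\mathcal K|\le9S$.

For the final weights and any $v$, put $a^2=\sum_jw_j\|Q_jM^\top v\|^2$ and $e=\|E^\top v\|$. Using (9), the failure of (5), and (8), the triangle inequality gives

$$\sqrt{\ell/C_0}\;a\le\Big(\sum_jw_j\|G_jM^\top v\|^2\Big)^{1/2}\le\ell^{1/4}(a+e)+2\sqrt{C_0}\,e.$$

Since $\ell^{1/4}\ge4\sqrt{C_0}$, it follows that $a\le4\sqrt{C_0}\,\ell^{-1/4}e$. Finally $\|Q_{\mathcal K}M^\top v\|^2\le2a^2$, which gives (7). □

### Proof of Theorem 2

Multiplying the data by $\Sigma^{-1/2}$ maps a run of the filter to another valid run with the same output. It leaves $T$ and $\xi$ unchanged. We may therefore take $\Sigma=I$.

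Put $x=2\log(n/b)$. By A1, $1/\Delta\le\zeta\to0$, so $\Delta^{3/4}\le b=o(\Delta)$. Also $x\le\zeta\Delta L\{2+\log(1/\zeta)\}=o(b^2L/\Delta)$. Consequently,

$$\eta:=\frac{\sqrt{px}+x}{b}=o(\rho_*). \tag{10}$$

Let $V_k$ be the column space of $B_k-B_{k-1}$, which has dimension at most $m$.

**Lemma 1.** *With probability tending to one, every $W=W_i$ satisfies $cI\preceq W\preceq CI$. For independent errors it also satisfies, for all $k$ and all $u\in V_k$,*

$$u^\top Wu=\frac{(1+o(1))\|u\|^2}{1-\gamma},\quad \|Wu\|^2=\frac{(1+o(1))\|u\|^2}{(1-\gamma)^3},\quad \|W\|_F^2=\frac{(1+o(1))\,p}{(1-\gamma)^3}. \tag{11}$$

*Proof.* Let $\mathfrak F$ be the family of sets $\mathcal K$ that omit at most $9S+5\Delta/\ell^2$ of the $J$ indices. For large $n$, it contains every set appearing in (6) for any run in Step 1. We have $|\mathfrak F|\le2^J$ and $J=o(n)$. For $\mathcal K\in\mathfrak F$,

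$$n-\operatorname{rank}Q_{\mathcal K}\le(9S+3)\ell^2+5\Delta+mn/\ell=o(n). \tag{12}$$

For unit vectors $v$ and $y$, the variable $v^\top Ey$ is Gaussian with variance at most $\kappa$. A union bound over $1/4$-nets gives $\|E\|\le C_1\sqrt n$ with probability at least $1-e^{-n}$, for a constant $C_1\geq1$.

Fix a unit vector $v$ and $\mathcal K\in\mathfrak F$, and let $n'=\operatorname{rank}Q_{\mathcal K}$. On the range of $Q_{\mathcal K}$, the Gaussian vector $Q_{\mathcal K}E^\top v$ has covariance at least $\kappa^{-1}I$. Bounding its density gives

$$\mathrm P(\|Q_{\mathcal K}E^\top v\|\le2\vartheta\sqrt n)\le(C\vartheta)^{n'}.$$

Take a union bound over $\mathfrak F$ and over a $\vartheta/C_1$-net of the unit sphere of size at most $(3C_1/\vartheta)^p$. By (12), the total is at most $C^n\vartheta^{(1-\gamma_0)n/2}$. This is less than $e^{-n}$ for a small constant $\vartheta$. Hence, with probability tending to one,

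$$\vartheta^2nI\preceq EQ_{\mathcal K}E^\top\preceq EE^\top\preceq C_1^2nI\qquad\text{for all }\mathcal K\in\mathfrak F. \tag{13}$$

Theorem 1 now applies to every run and gives $\|MQ_{\mathcal K}\|=o(\sqrt n)$ for its output $\mathcal K$. Put $\Omega_{\mathcal K}=n(EQ_{\mathcal K}E^\top)^{-1}$. Then $\|W-\Omega_{\mathcal K}\|=o(1)$, and the first assertion follows from (13).

Now let the errors be independent. Put $\Omega=n(EE^\top)^{-1}$ and fix a unit vector $u$. We have

$$(\Omega_{\mathcal K}-\Omega)u=n^{-1}\Omega_{\mathcal K}E(I-Q_{\mathcal K})E^\top\Omega u.$$

The direction of $E^\top\Omega u$ is uniform on the sphere, since right rotations preserve both $\Omega$ and the law of $E$. Represent this direction as a normalized Gaussian vector, and apply (P1) with $y=J+3\log n$. By (12), with probability $1-O(n^{-3})$,

$$\|(I-Q_{\mathcal K})E^\top\Omega u\|=o(\|E^\top\Omega u\|)\qquad\text{for all }\mathcal K\in\mathfrak F.$$

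Together with (13), this gives $\|(W_i-\Omega)u\|=o(1)$ for all $i$.

Rotate $u$ to the first coordinate vector. Block inversion gives $\Omega u=(u^\top\Omega u)(1,-\hat a^\top)^\top$, where $\hat a$ is the regression coefficient of the first row of $E$ on the other rows $E_2$. Given $E_2$, we have $\hat a\sim N(0,(E_2E_2^\top)^{-1})$. By (P2),

$$u^\top\Omega u\sim n/\chi^2_{n-p+1},\qquad \|\hat a\|^2\sim\chi^2_{p-1}/\chi^2_{n-p+2}.$$

By (P1), on the event (13) the first two relations in (11) therefore hold for $u$, except with probability $O(n^{-3})$. Apply this to the $p$ coordinate vectors to obtain the third relation. Apply it also to an orthonormal basis of each $V_k$ and to the normalized pairwise sums of its elements. Polarization then covers all of $V_k$. Only $O(n)$ vectors have been used. □

Call $W$ *regular* if it has the properties in Lemma 1.

**Decoupling.** Fix $i$ and one of the intervals $Z$ from Steps 2 and 3. The matrix $W=W_i$ depends only on data outside $H_i$. The two parts of the sample outside $H_i$, the flanks in use, and $Z$ form at most nine blocks, separated by gaps of length at least $b$. By induction on the number of blocks, their joint law is within $8\beta(b)$ of the product of their laws.

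There are at most $2n/b$ choices of $(i,Z)$. By A4, computing each failure probability under the product law costs $o(1)$ in total. We do so, conditionally on a regular $W$.

**Local noise bounds.** For a flank $F$, let $\phi_1,\dots,\phi_m$ be a basis of the span of $f$ that is orthonormal on $F$. For $t\in Z$,

$$\hat\varepsilon_F(t)=\sum_a\phi_a(t)g_a,\qquad g_a=\sum_{u\in F}\phi_a(u)\varepsilon_u,\qquad\sum_a\phi_a(t)^2=h_F(t)\le C_0/b.$$

The Gaussian vector $(g_1,\dots,g_m)$ has covariance at most $\kappa I$, and different flanks are independent. Fix $k$, if there is a change. Apply the Gaussian tail bound and (P1) to the boundedly many linear and quadratic forms in the $g_a$ that arise below. With probability at least $1-Ce^{-x}$,

$$\begin{gathered}|u^\top A\hat\varepsilon_F(t)|\le C\|u\|\sqrt\eta,\qquad |\hat\varepsilon_F(t)^\top A\hat\varepsilon_{F'}(t)|\le C\eta,\\ \|W\hat\varepsilon_F(t)\|^2\le\kappa h_F(t)\|W\|_F^2+C\eta,\end{gathered} \tag{14}$$

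simultaneously for $t\in Z$, $u\in V_k$, $A\in\{W,W^2\}$ and distinct flanks $F,F'$. For each $(i,Z)$ we need this only for the nearest change $k$. The total failure probability is $O(e^{-x}n/b)=o(1)$.

**Screening.** If the four short flanks lie in one regime, then $|T(t)|\le C\eta<T_0$. If they lie in regime $k-1$ on the left and regime $k$ on the right, then (10) and (14) give

$$T(t)=(1+o(1))\,\delta_k(t)^\top W\delta_k(t)+o(\rho_*). \tag{15}$$

Call $t$ *informative* if $T(t)\ge T_0$. Relation (15) has two consequences.

- Each of $\tau_k$ and $\tau_k+1$ is informative if it belongs to $Z$. In case (a) this requires $C_*$ to be large enough.
- Every informative $t$ satisfies $\|\delta_k(t)\|^2\ge c_1\rho_*$. Here $c_1\in(0,1)$ does not depend on $C_*$, and in case (b) we may take $c_1=0.8$.

Let $i_k=\lceil\tau_k/b\rceil$. Then $i_k$ is flagged, and every flagged index is within four of some $i_k$. Since $\Delta/b\to\infty$, exactly one index is kept for each change, and it lies in $[i_k-4,i_k]$.

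**Dating.** It remains to bound the error for each of these at most $5S$ fixed pairs $(k,i)$. Write $\tau=\tau_k$ and $\delta=\delta_k$. The interval $Z$ contains $\tau$ and $\tau+1$. Its left flanks lie in regime $k-1$ and its right flanks in regime $k$.

Condition also on the flanks, and assume (14). This fixes the informative dates and the vectors $\theta_t=Wd_3(t)$. Let $\sigma_t=1$ for $t>\tau$ and $\sigma_t=-1$ otherwise. For informative $t$,

$$\sigma_t\xi_t=a_t+\sigma_t\varepsilon_t^\top\theta_t,\qquad a_t=\tfrac12\big\{\delta(t)-\sigma_t\hat\varepsilon_{F_1^-}(t)-\sigma_t\hat\varepsilon_{F_1^+}(t)\big\}^\top\theta_t.$$

For these dates $\eta=o(\|\delta(t)\|^2)$. Also $h_{F_3^\pm}(t)=(\lambda+o(1))/\Delta$ by A2. Thus (14) gives

$$a_t=(\tfrac12+o(1))\,\delta(t)^\top W\delta(t),\qquad\|\theta_t\|^2\le(1+o(1))\Big(\|W\delta(t)\|^2+\frac{2\kappa\lambda}{\Delta}\|W\|_F^2\Big). \tag{16}$$

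If $\tau$ is not the unique minimizer in Step 3, then $\sum_{t\in\mathcal D}\sigma_t\xi_t\le0$ for some set $\mathcal D$. This set consists of the $d\ge1$ informative dates nearest to the change on one side. There are at most two such sets for each $d$, and each contains $\tau$ or $\tau+1$. By A3, the probability for a given set is at most $e^{-\Lambda}$, where

$$\Lambda=\frac{(\sum_{t\in\mathcal D}a_t)^2}{2\kappa\sum_{t\in\mathcal D}\|\theta_t\|^2}.$$

Put $\bar\rho=d^{-1}\sum_{t\in\mathcal D}\|\delta(t)\|^2$.

In case (b), (11) and (16) give $\Lambda\ge(1-o(1))\,d\,\psi(\bar\rho)/8$. For $d=1$ we have $\bar\rho\ge(1+\alpha)\rho_*$, so (4) gives $\Lambda\ge(1+\alpha/2)L$ for large $n$. For $d\ge2$ we have $\bar\rho\ge0.8\rho_*$, so $\Lambda\ge0.6dL$. The total error probability is at most

$$10S\Big(S^{-1-\alpha/2}+\sum_{d\ge2}S^{-0.6d}\Big)+o(1)\to0.$$

In case (a), (16) gives $\Lambda\ge c\,d\,\psi(\bar\rho)$. Here $\bar\rho\ge c_1\rho_*$ and $d\bar\rho\ge\{C_*+c_1(d-1)\}\rho_*$. By (4), $\psi(\bar\rho)\ge8c_1L\bar\rho/\rho_*$. Therefore $\Lambda\ge c_2\{C_*+c_1(d-1)\}L$, where $c_2>0$ does not depend on $C_*$. Taking $C_*\ge2/c_2$ makes the same union bound tend to zero. □

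### Proof of Theorem 3

We construct a prior under which the parameters lie in $\Theta((1-\alpha)\rho_*)$ with probability tending to one, while the Bayes probability of exact recovery tends to zero. This implies the theorem.

Put $\rho=(1-\alpha/2)\rho_*$ and $s=\min\{S,\lfloor n/(\Delta+1)\rfloor-1\}$. Then $s\ge S/2$ for large $n$. Let

$$\tau_k=k(\Delta+1)+z_k,\qquad 1\le k\le s,$$

where $z_s=0$ and $z_1,\dots,z_{s-1}$ are independent fair bits. Every regime has length at least $\Delta$, and all but the last have length at most $\Delta+2$. By passing to subsequences, it suffices to treat two cases.

**The case $p\le L\sqrt\Delta$.** Here $\gamma\to0$ and $\nu=o(L)$, so $\rho_*=(8+o(1))L$. Take $\Sigma=I$, and let the mean alternate between zero and a fixed vector of squared length $\rho$. Recovering the bits amounts to $s-1$ independent tests. Each has Bayes error $\mathrm P(N(0,1)>\sqrt\rho/2)=S^{-1+\alpha/2+o(1)}$. The probability that all are correct tends to zero.

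**The case $p>L\sqrt\Delta$.** Define

$$N=n-m(s+1),\qquad r=\Big\lfloor\frac{(N-p)\rho}{\rho+\nu}\Big\rfloor,\qquad q=N-p-r.$$

We have $N=(1+o(1))n$. Since $\rho\ge c\sqrt{\nu L}$ and $\nu\le Cn$, we have $r\ge c\sqrt{nL}$. Since $\rho\le C(L+\nu)$ and $\nu\ge cL/\sqrt\Delta$, we have $q\ge cn/\sqrt\Delta\ge cS$. Thus

$$\frac{\min(p,q,r)}L\to\infty,\qquad\frac{\nu r}q=(1+o(1))\rho,\qquad\frac\nu q=(1+o(1))\frac{\rho+\nu}{(1-\gamma)n}. \tag{17}$$

*The prior.* Following the construction in [12], draw $\Gamma\in\mathbb R^{p\times r}$ with density proportional to $\det(I+\Gamma\Gamma^\top)^{-N/2}$, independently of $z$. Set $\Sigma=(I+\Gamma\Gamma^\top)^{-1}$.

Let the columns of $\Phi_z$ be an orthonormal basis of the $m(s+1)$-dimensional space of scalar means with segmentation $z$. Let $\Psi_z$ complete $\Phi_z$ to an orthogonal matrix. Given $z$ and $\Gamma$, put $M=\Xi\Phi_z^\top$, where $\Xi$ has independent $N(0,I-\Sigma)$ columns.

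Finally, add a known constant vector to the last regime. Choose it so large that change $s$ has size at least $\rho$ with probability tending to one. Since $\tau_s$ is known, this vector can be subtracted from the data, and we ignore it below.

*The posterior.* Given $z$, the matrix $U=Y\Phi_z$ is standard Gaussian and independent of $(\Gamma,Y\Psi_z)$. Let $A_z=Y\Psi_z\Psi_z^\top Y^\top$ be the residual cross-product matrix. The joint density of $(\Gamma,Y\Psi_z)$ is proportional to

$$\exp\{-\tfrac12\operatorname{tr}A_z-\tfrac12\operatorname{tr}(\Gamma^\top A_z\Gamma)\}. \tag{18}$$

Integrating out $\Gamma$ leaves a multiple of $e^{-\operatorname{tr}A_z/2}(\det A_z)^{-r/2}$. Comparison with the Wishart density shows that this is integrable, because $N-r\ge p$. Hence the prior is proper. We also obtain three facts.

1. The density of $Y$ given $z$ is proportional to $e^{-\|Y\|_F^2/2}(\det A_z)^{-r/2}$, with a constant that does not depend on $z$. **The Bayes estimator therefore minimizes $\det A_z$.**

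2. For the true $z$, $A=A_z$ is $\mathrm{Wishart}_p(N-r,I)$. Moreover $Y\Psi_z=A^{1/2}O$, where $O$ consists of the first $p$ rows of a Haar orthogonal $N\times N$ matrix independent of $(A,U)$.

3. Given $A$, the columns of $\Gamma$ are independent $N(0,A^{-1})$.

*The jump sizes.* Take $k<s$ and $t\in\{\tau_k,\tau_k+1\}$. Let $h_1,h_2$ be the leverages at $t$ of the left and right regimes. By A2, $h=h_1+h_2$ satisfies $hp=(1+o(1))\nu$.

Under the prior, $\delta_k(t)\sim N(0,h(I-\Sigma))$. Its squared Mahalanobis length is therefore distributed as $h\|\Gamma^\top g\|^2$, with $g$ an independent standard Gaussian vector. By facts 2 and 3 and (P2), this has the law of

$$h\,\chi_r^2\,\chi_p^2/\chi^2_{q+1}.$$

Apply (P1) with $y=2L$ and use (17). With probability tending to one, all these sizes equal $(1+o(1))\rho$. Thus the prior concentrates on $\Theta((1-\alpha)\rho_*)$.

*Moving one change point.* With probability tending to one, at least $S/8$ of the bits equal one. Condition on such a $z$, and take $k$ with $z_k=1$. Let $z'$ be obtained by setting this bit to zero. This transfers observation $t=\tau_k$ to the next regime.

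Let $e$ be the residual of $Y_t$ in its true regime. Let $d$ be the fitted value at $t$ of the right regime minus that of the left regime. The deletion and addition formulas for least squares give

$$A_{z'}=A-\frac{ee^\top}{1-h_1}+\frac{(e-d)(e-d)^\top}{1+h_2}.$$

Put $H=e^\top A^{-1}e/(1-h_1)$, $D=d^\top A^{-1}d$ and $X=e^\top A^{-1}d$. Expanding the determinant of this rank-two update yields

$$(1+h_2)\Big(\frac{\det A_{z'}}{\det A}-1\Big)=D(1-H)-hH-2X+\frac{X^2}{1-h_1}. \tag{19}$$

It suffices to show that (19) is negative for some $k$, with probability tending to one.

The vector $d\sim N(0,hI)$ is a function of $U$, so $D\sim h\chi^2_p/\chi^2_{q+1}$. Row $\tau_k$ of $\Psi_z$ has squared length $1-h_1$. These rows are orthogonal for different $k$, because they belong to different regimes. By fact 2, $A^{-1/2}e/\sqrt{1-h_1}$ therefore consists of the first $p$ coordinates of a vector $o_k\in\mathbb R^N$, where $(o_k)$ is a uniform orthonormal family independent of $(A,U)$. Hence

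$$H\sim\mathrm{Beta}\big(\tfrac p2,\tfrac{N-p}2\big),\qquad X=\sqrt{(1-h_1)D}\;\langle o_k,u_k\rangle,$$

where $u_k$ is the unit vector in the direction of $(A^{-1/2}d,0)\in\mathbb R^N$.

By (P1), with probability tending to one and uniformly in $k$,

$$D(1-H)-hH=\frac{hpr}{qN}+O\Big(\frac\nu q\big(\sqrt{L/p}+\sqrt{L/q}\big)\Big).$$

By (17), the ratio of the remainder to $\rho/n$ is of order at most $(1+\nu/\rho)(\sqrt{L/p}+\sqrt{L/q})$. If $\nu\le\rho$, this tends to zero by (17). If $\nu>\rho$, then $q\ge cp$, and the ratio is $O(\sqrt{\nu/p})=O(\Delta^{-1/2})$ because $\rho\ge c\sqrt{\nu L}$. Consequently,

$$D(1-H)-hH=(1+o(1))\frac\rho n,\qquad D=(1+o(1))\frac{\rho+\nu}{(1-\gamma)n}=o(1).$$

Since $|X|\le\sqrt D$, the last term of (19) is $o(|X|)$. Thus (19) is negative as soon as

$$\sqrt n\,\langle o_k,u_k\rangle>(1+o(1))\sqrt{\psi(\rho)/4}. \tag{20}$$

By (4), $\psi(\rho)/4\le(2-\alpha)L$.

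*Some move succeeds.* Condition on $(A,U)$ and reveal the $o_k$ in order. Let $\Pi_k$ project onto the orthogonal complement of the earlier ones. Those span a uniform subspace of dimension at most $S=o(n)$. By (P1), $\|\Pi_ku_k\|=1-o(1)$ for all $k$, with probability tending to one.

Given the earlier vectors, $\omega_k=\langle o_k,u_k\rangle/\|\Pi_ku_k\|$ is distributed as one coordinate of a uniform unit vector, in a deterministic dimension between $N-S$ and $N$. This law does not depend on the earlier vectors, so the $\omega_k$ are independent. Writing the uniform vector as a normalized Gaussian vector gives

$$\mathrm P\Big(\sqrt n\,\omega_k>\sqrt{(2-\alpha/2)L}\Big)\ge S^{-1+\alpha/4-o(1)}.$$

There are at least $S/8$ indices $k$, so with probability tending to one, (20) holds for one of them. The true segmentation then fails to minimize $\det A_z$, and the Bayes estimator is wrong. □

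## References

[1] J. Bai. Common breaks in means and variances for panel data. *Journal of Econometrics*, 2010.

[2] J. Bai, R. Lumsdaine and J. Stock. Testing for and dating common breaks in multivariate time series. *Review of Economic Studies*, 1998.

[3] K. Bleakley and J.-P. Vert. The group fused Lasso for multiple change-point detection. arXiv:1106.4199.

[4] S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 2010.

[5] X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.

[6] D. Davis, M. Díaz and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[8] I. Diakonikolas and D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

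[9] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 2013.

[10] N. Hao, Y. S. Niu and H. Xiao. Equivariant variance estimation for multiple change-point model. *Electronic Journal of Statistics*, 2023.

[12] J. Kiefer and R. Schwartz. Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Annals of Mathematical Statistics*, 1965.

[13] H. Liu, C. Gao and R. Samworth. Minimax rates in sparse, high-dimensional changepoint detection. arXiv:1907.10012.

[14] C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[16] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 2022.

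[18] E. Pilliat, A. Carpentier and N. Verzelen. Optimal multiple change-point detection for high-dimensional data. arXiv:2011.07818.

[19] Z. Qu and P. Perron. Estimating and testing structural changes in multivariate regressions. *Econometrica*, 2007.

[20] Š. Raudys and D. Young. Results in statistical discriminant analysis: a review of the former Soviet Union literature. *Journal of Multivariate Analysis*, 2004.

[21] R. Song. On detecting multiple simultaneous change-points in high dimensional non-stationary time series. arXiv:2609.15479.

[22] T. Wang and R. Samworth. High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society, Series B*, 2018.

[23] W. B. Wu. Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.

[24] Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.
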